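# Sharp growth rates for the vertex tree in monotonic optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

The polyblock outer-approximation algorithm (POA) cuts cones out of a box and stores the vertices of what remains. In dimension $n$, removing $t$ arbitrary cones can leave $\Theta(t^{\lfloor n/2\rfloor})$ vertices. We ask how many are left by the cones which POA actually chooses. If the objective has slopes bounded above and below, then for arbitrary constraints the answer is $O(tL^{\lfloor n/2\rfloor-1})$, where $L=\min\{t,\log(1/\delta)\}$ and $\delta$ is the relative relaxation parameter. The whole vertex tree has $O(tL^{\lceil n/2\rceil-1})$ nodes. Both bounds are attained, including the powers of the logarithm. For step-function objectives the general bound $t^{\lfloor n/2\rfloor}$ is attained instead, but a change of selection rule restores near-linear growth on every instance. Finally, if the normal constraint also has bounded slopes, we prove that the tree balances itself: it has linear size and logarithmic depth, and its range queries take logarithmic time.

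## 1 Introduction

POA [1] maximises an increasing function under monotone constraints. It maintains a union of boxes, called a *polyblock*, around the feasible set, and shrinks it by cutting away one infeasible cone at a time. Its cost depends on the number of cuts and on the number of vertices those cuts create. This paper concerns the second quantity, which governs memory use and the time taken by each iteration.

**Counting vertices.** For fixed $n$, a polyblock formed by $t$ cuts has $O(t^{\lfloor n/2\rfloor})$ vertices, and this is tight for arbitrary cones [2, 3]. The same objects appear as local upper bounds in multi-objective optimisation [4] and as facets of Scarf complexes [5, 6]. Applying the bound to the faces of each new cone shows that $O(t^{\lceil n/2\rceil})$ vertices are created in total. We know of no better bounds in terms of $t$ for POA.

**The vertex tree.** Rashwan [7] recently introduced balanced cuts, a relaxation by a margin $\delta$, and an implementation which stores every vertex generated so far in a tree. That work bounds the depth of the tree linearly in $1/\delta$ and gives no guarantee for its range queries. It also argues heuristically that the tree balances itself, leaving an analysis open.

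The cuts in [7] are far from arbitrary. Each is made at a best vertex, has bounded aspect ratio, and has size at least $\delta$. This suggests our question: *how large can the tree of an actual run become after $t$ cuts?*

**Contributions.** Let $N$ be the side of the search box divided by $\delta$, and let $L=\min\{t,\log_2N\}$. Call an increasing function *regular* if its slopes are bounded above and below. Our results are as follows.

| Hypothesis | Active vertices | Tree nodes | Depth |
|---|---|---|---|
| None | $\Theta(t^{\lfloor n/2\rfloor})$ | $O(t^{\lceil n/2\rceil})$ | can be $\Omega(N)$ |
| Regular objective | $\Theta(tL^{\lfloor n/2\rfloor-1})$ | $\Theta(tL^{\lceil n/2\rceil-1})$ | can be $\Omega(N)$ |
| Regular objective and constraint | $O(t)$ | $O(t)$ | $O(\log N)$ |

The upper bounds in the first row are the known ones. The second row is our main result. We prove its upper bounds in Section 3, and extend them to every objective by changing the selection rule. Section 4 gives matching runs for $t\le N^{n-1-\eta}$, which is almost the whole possible range, together with the lower bound in the first row. Section 5 proves the last row.

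The upper bounds concern full refinement, in which every vertex inside a cone is replaced. The lower bounds also hold for the partial refinement of [7, Algorithm 2], as does a version of the last row.

We borrow three ideas: the exponential embedding of [5, 6], Seidel's proof of the asymptotic upper bound theorem [8], and the packing arguments which show that well-spaced points have sparse Voronoi diagrams [9, 10]. Section 5 is close in spirit to the last of these. Under arbitrary constraints, however, a single cut can meet unboundedly many vertices, and Section 4 shows that linear size fails.

## 2 Preliminaries

This section describes the algorithm in the form used by our proofs.

**Notation.** Throughout, $n\ge2$ and $k=\lfloor n/2\rfloor$. We write $\|\cdot\|$ for the maximum norm, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $S(x)=\sum_ix_i$. Inequalities between vectors hold in every coordinate. We say that $y$ *dominates* $x$ if $y\ge x$, and *exceeds* it if $y>x$. Let $(z,\infty)=\{x:x>z\}$, let $P(V)$ be the set of points dominated by a member of $V$, and let $\operatorname{Max}$ denote the maximal points of a set. We often use the fact that
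$$u,v\le s\implies\|u-v\|\le\max\{\|s-u\|,\|s-v\|\}.\tag{2.1}$$

**The problem.** We maximise an increasing function $f$ over $\mathcal G\cap\mathcal H\cap[a,b]$. The closed set $\mathcal G\ni a$ is normal (closed downwards), and the closed set $\mathcal H\ni b$ is co-normal (closed upwards). For $\delta>0$, put $\mathcal G_\delta=\mathcal G-\delta\mathbf 1$. The *resolution* is $N=\|b-a\|/\delta$, which we assume is at least $2$.

**The algorithm.** Start from $V^0=\{b\}$. While $V^t\neq\emptyset$, select a vertex $x^t\in V^t$ maximising $f$. If $x^t\in\mathcal G$, return it. Otherwise choose an anchor $y\in\mathcal G_\delta$ with $y<x^t$, and let $z^t$ be the last point of $\mathcal G_\delta$ on the segment from $y$ to $x^t$. The cone $(z^t,\infty)$ misses $\mathcal G_\delta$ [7, Proposition 1].

We call this step a *cut*, with *site* $z^t$ and *radius* $\lambda_t=\|x^t-z^t\|$. As in [7], anchors must have aspect ratio at least a fixed $\rho\in(0,1]$, which means that
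$$x^t-z^t\ge\rho\lambda_t\mathbf 1.\tag{2.2}$$
A *balanced* cut has $z^t=x^t-\lambda_t\mathbf 1$.

Let $\hat f^t$ be the best feasible value found before iteration $t$, or $-\infty$ if there is none. For a tolerance $\epsilon>0$, put $U^t=\{x\in\mathcal H\cap[a,b]:f(x)\ge\hat f^t+\epsilon\}$. The update is
$$V^{t+1}=\operatorname{Max}\big(P(V^t)\setminus(z^t,\infty)\big)\cap U^{t+1}.$$
The sets $U^t$ decrease and are closed upwards within $P(b)$. By induction,
$$V^t=\operatorname{Max}(Q^t)\cap U^t,\qquad Q^t:=P(b)\setminus\bigcup_{\tau<t}(z^\tau,\infty).$$

Each new vertex comes from a unique *refined* vertex $s>z^t$ by replacing one coordinate $s_i$ with $z^t_i$. It is the *child of $s$ in direction $i$*. This makes $T^t=\bigcup_{\tau\le t}V^\tau$ a tree. Under *partial refinement*, only vertices $s>z^t+\delta\mathbf 1$ are replaced by their children, and a child is discarded if a member of $V^t$ other than its parent dominates it.

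**Supports.** A site $z$ *supports* $s$ in direction $i$ if $z_i=s_i$ and $z_j<s_j$ for all $j\ne i$. By considering small increases of $s_i$, one obtains a standard criterion [4]: a point $s\in Q^t$ is maximal exactly when it is supported in every direction $i$ with $s_i<b_i$.

**Regular functions.** A function $f:\mathbb R^n\to\mathbb R$ is *$\kappa$-regular* if, for some $\alpha>0$,
$$\alpha\|v\|\le f(x+v)-f(x)\le\kappa\alpha\|v\|\qquad\text{for all }x\text{ and all }v\ge0.$$
For the objective it suffices to check this on $[a,b]$. Indeed, if $\bar x$ is $x$ clipped to the box, then $f(\bar x)+\alpha S(x-\bar x)$ is a $(\kappa+n)$-regular extension. Every $C^1$ objective with positive partial derivatives on $[a,b]$ is therefore covered.

Implied constants depend only on $n$, $\kappa$ and $\rho$, unless stated otherwise.

## 3 Upper bounds for regular objectives

We first show that a cut only touches vertices within a distance comparable to its radius. We then identify each vertex, up to bounded ambiguity, by $k$ of the sites below it.

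### 3.1 Locality of cuts

**Lemma 1.** *Every run has the following properties.*

1. *$\delta<\lambda_\tau\le(N+1)\delta/\rho$.*
2. *If $\sigma<\tau$, then $\|z^\sigma-z^\tau\|\ge\rho\lambda_\tau$. Hence at most $(2C/\rho+1)^n$ cuts of radius at least $r$ have their site within distance $Cr$ of any given point.*
3. *If $f$ is $\kappa$-regular, $s\in P(V^\tau)$ and $s\ge z^\tau$, then $\|s-z^\tau\|\le\kappa\lambda_\tau$.*
4. *Every maximal point $u$ created by cut $\tau$ satisfies $u\ge z^\tau$ and $\|u-z^\tau\|\ge\rho\lambda_\tau$.*

*Proof.* (1) The point $z^\tau+\delta\mathbf 1$ lies in $\mathcal G$, so it does not dominate $x^\tau$. This gives the lower bound. Since $a-\delta\mathbf 1\in\mathcal G_\delta$ avoids the cone, some $z^\tau_i\ge a_i-\delta$, and (2.2) gives the upper bound.

(2) As $x^\tau\notin(z^\sigma,\infty)$, there is an $i$ with $z^\sigma_i\ge x^\tau_i\ge z^\tau_i+\rho\lambda_\tau$. The open cubes of side $\rho r$ centred at the sites in question are therefore disjoint, and we compare volumes.

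(3) The selection rule gives $f(s)\le f(x^\tau)$, so
$$\alpha\|s-z^\tau\|\le f(s)-f(z^\tau)\le f(x^\tau)-f(z^\tau)\le\kappa\alpha\lambda_\tau.$$

(4) Every child dominates the site. If $u<x^\tau$, then the child of $x^\tau$ in the same direction dominates $u$ and differs from it, contradicting maximality. Thus some $u_j\ge x^\tau_j\ge z^\tau_j+\rho\lambda_\tau$. ∎

No site exceeds another, since all sites lie in $\mathcal G_\delta$. By parts (1) and (2), their images under $x\mapsto(x_i-x_n)_{i<n}$ are then $\rho\delta/2$ apart and lie in a box of side $O(N\delta)$. Every run therefore makes $O(N^{n-1})$ cuts.

### 3.2 Labelling vertices

The next lemma is a local form of the upper bound theorem. Its proof combines the embedding of [5, 6] with the argument of [8].

**Lemma 2.** *Let $Z\subset\mathbb R^d$ be finite, with $z<b$ for all $z\in Z$. Each maximal point $s$ of $P(b)\setminus\bigcup_{z\in Z}(z,\infty)$ can be labelled by a set of at most $\lfloor d/2\rfloor$ points of $Z\cap P(s)$, so that no label is used more than $2^{d+1}$ times.*

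*Proof.* Suppose first that in each coordinate the points of $Z$ take distinct integer values. For large $K$, consider the polyhedron
$$\Pi=\Big\{\xi\ge0:\ \sum_jK^{z_j}\xi_j\ge1\ \text{ for all }z\in Z\Big\}.$$
Given a maximal point $s$, let $J=\{i:s_i<b_i\}$ and let $z^{(i)}$ support $s$ in direction $i\in J$. Set $\xi_j=0$ for $j\notin J$, and require equality in the constraints of the supports. In the variables $K^{s_j}\xi_j$, this system has matrix $I+O(1/K)$. It therefore has a unique solution, with $K^{s_j}\xi_j=1+O(1/K)$ for $j\in J$.

Any other $z\in Z$ has $z_j\ge s_j$ for some $j$. Then $j\in J$ and $z_j\ge s_j+1$, so the constraint of $z$ is strict. We obtain a vertex $\xi(s)$ of $\Pi$ with exactly $d$ tight constraints. These determine $s$, because for $j\in J$ the coordinate $s_j$ is the largest $j$-th coordinate of a support.

Fix a linear functional which is non-constant on every edge of $\Pi$. Each of the $d$ edges at $\xi(s)$ relaxes one tight constraint. Suppose at most $\lfloor d/2\rfloor$ of them descend. Keeping their constraints tight defines a face on which $\xi(s)$ is the unique minimiser. Otherwise at most $\lfloor d/2\rfloor$ edges ascend, and we similarly obtain a face on which $\xi(s)$ is the unique maximiser.

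Label $s$ by the members of $Z$ among the constraints kept. Then $s$ is determined by its label, a subset of the $d$ sign constraints, and the choice between minimum and maximum.

In general, replace the values in each coordinate by their ranks, breaking ties arbitrarily and giving $b$ the top rank. Let $\phi$ map ranks back to values. For an original maximal point $s$, take in each coordinate the least rank with value $s_i$. This point avoids all the ranked cones, so some ranked maximal point $s'$ dominates it. Now $\phi(s')$ avoids the original cones and dominates $s$, so $\phi(s')=s$. Hence $s\mapsto s'$ is injective, and we give $s$ the label of $s'$. ∎

### 3.3 The size of the tree

Together, the two lemmas replace all but one factor of $t$ in the upper bound theorem by a logarithm.

**Theorem 1.** *Let $f$ be $\kappa$-regular, and let $\mathcal G$ and $\mathcal H$ be arbitrary. After $t\ge1$ cuts, with $L=\min\{t,\log_2N\}$,*
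$$|V^t|=O\big(tL^{\lfloor n/2\rfloor-1}\big),\qquad|T^t|=O\big(tL^{\lceil n/2\rceil-1}\big).$$

*Proof.* Call a set of cuts a *cluster* if any two of its members satisfy
$$\|z^\sigma-z^\tau\|\le\kappa\max\{\lambda_\sigma,\lambda_\tau\}.$$
Fix a cut $\tau$. By Lemma 1(2), each range $r\le\lambda_\sigma<2r$ contains $O(1)$ cuts with $\|z^\sigma-z^\tau\|\le\kappa\lambda_\sigma$. By Lemma 1(1), $O(\log N)$ such ranges cover all radii. Thus only $O(L)$ cuts can belong to a cluster in which $\tau$ has the least radius. It follows that there are $O(tL^{j-1})$ clusters of size at most $j$, for $1\le j\le n$.

If $s\in V^\tau$, then $s\in P(V^\sigma)$ for all $\sigma<\tau$. By Lemma 1(3) and (2.1), the cuts $\sigma<\tau$ with $z^\sigma\le s$ form a cluster. Lemma 2, applied to $Q^t$, therefore labels each member of $V^t$ by a cluster of size at most $\lfloor n/2\rfloor$. This proves the first bound.

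A node created by cut $\tau$ in direction $i$ is maximal in the slice $Q^{\tau+1}\cap\{x_i=z^\tau_i\}$. This slice is an $(n-1)$-dimensional polyblock, formed by the earlier sites with $z^\sigma_i<z^\tau_i$. Apply Lemma 2 in the slice and add $\tau$ to the label. The result is a cluster of size at most $\lfloor(n-1)/2\rfloor+1=\lceil n/2\rceil$. A cluster determines $\tau$ as its latest member, so it is used at most $n2^n$ times. ∎

The proof uses the objective only through the selection rule. Suppose we instead select a vertex maximising the $n$-regular function $S$. If that vertex lies in $\mathcal G$, it becomes the incumbent and is pruned without a cut, and the run continues. The algorithm remains correct, because it removes only points outside $\mathcal G_\delta\cap U^t$. Lemma 1(3) holds with $\kappa=n$, and the proof above gives the following.

**Corollary 1.** *If vertices are selected by largest coordinate sum, then the bounds of Theorem 1 hold for every monotonic problem, with constants depending only on $n$ and $\rho$.*

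The two selection rules may, of course, need different numbers of cuts.

## 4 Lower bounds

A lower bound requires more than a bad arrangement of cones. Each cone must be produced by a balanced cut at a vertex which is best at that moment. We first show how to prescribe such cuts, and then construct the runs.

### 4.1 Prescribing cuts

**Lemma 3.** *Consider finitely many integer points $x$, each with a positive integer radius $\lambda$ and a site $z=x-\lambda\mathbf 1$. Suppose that no site exceeds another. Let $\delta=1/2$, let $\mathcal G_\delta$ be the set of points dominated by a site, and let $a$ lie below all sites. Then each $x$ lies outside $\mathcal G$, and the balanced cut at $x$ has site $z$.*

*Proof.* We have $z\in\mathcal G_\delta$. If $z+\theta\mathbf 1\in\mathcal G_\delta$ for some $\theta>0$, then another site exceeds $z$. So $z$ is the last point of $\mathcal G_\delta$ on its diagonal, and $x\notin\mathcal G$ because $\lambda>\delta$. ∎

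On integer vertices, $s>z$ is equivalent to $s>z+\delta\mathbf 1$, so partial and full refinement coincide. Lowering $a$ raises the resolution without changing the run. Our instances have $\mathcal G\cap\mathcal H=\emptyset$, so there is no incumbent and $V^t=\operatorname{Max}(Q^t)\cap\mathcal H$.

### 4.2 A gadget with many scales

The gadget approaches the origin through geometrically decreasing scales, leaving spare vertices behind. It then cuts these from the innermost outwards. Their cones all pass close to the origin, where they form a product of $k$ planar staircases.

Let $n\ge3$ and $M=n\mu+1$, with $\mu$ large. Read coordinate indices modulo $n$, and put
$$r_\ell=10^{M+n+1-\ell}M,\qquad m^\ell=\sum_{j=\ell}^{\ell+n-1}r_je_j\quad(1\le\ell\le M+1).$$
Call a stage $\ell\in[M]$ *marked* if its residue in $\{1,\dots,n\}$ is odd. In particular, $M$ is marked. Every stage has a main cut, and marked stages have two further cuts. All are balanced.

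| Cut | Made at | Radius | Site | Children of interest |
|---|---|---|---|---|
| Main | $m^\ell$ | $r_\ell-r_{\ell+n}$ | $A^\ell$ | $m^{\ell+1}$ in direction $\ell$, and $q^\ell$ in direction $\ell-1$ |
| Trimming | $q^\ell$ | $r_\ell-r_{\ell+1}-2\ell$ | $B^\ell$ | $h^\ell$ in direction $\ell$ |
| Ridge | $h^\ell$ | $r_{\ell+1}+\ell$ | $C^\ell$ | none |

The last column defines $q^\ell$ and $h^\ell$. The *generators* are $w=-M\mathbf 1$ and the points $h^\ell$ of the marked stages. The following facts are immediate from the definitions.

- The points $m^\ell,q^\ell,h^\ell,A^\ell,B^\ell,C^\ell$ of stage $\ell$ lie below $m^\ell$ and have coordinates in $[-2r_\ell,r_\ell]$.
- For $A^\ell$ and $B^\ell$, coordinate $\ell$ is at least $r_{\ell+n}\ge10M$, and all other coordinates are at most $-r_\ell/2$.
- For $q^\ell$ and $h^\ell$, coordinate $\ell-1$ lies in $[-r_\ell,-r_\ell/2]$, and all others are positive. Coordinate $\ell$ is greater than $r_{\ell+1}$.
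- $C^\ell_\ell=\ell$ and $C^\ell_{\ell+1}=-\ell$, and all other coordinates of $C^\ell$ are less than $-M$.

Since $m^\ell_j\le r_{j+n}$ for $j<\ell$, these facts give a separation property:

> $(\ast)$ If $j<\ell\le M+1$, then $q^j$ and $h^j$ are greater than $m^\ell$ in coordinate $j$. In coordinate $j-1$, they are smaller than $w$ and than every point of stage $\ell$.

**Lemma 4.** *Start from the single vertex $m^1$, and discard vertices which dominate no generator.*

1. *No site exceeds another, and no site dominates a generator.*
2. *Make the main cuts in increasing order, and each trimming cut at any time after the main cut of its stage. After $\ell-1$ main cuts, the vertices are $m^\ell$ and one vertex for each marked $j<\ell$. This vertex is $q^j$ before trimming and $h^j$ afterwards.*
3. *Then make the ridge cuts in decreasing order. Throughout, the vertices are the uncut points $h^j$ and some points below $m^{M+1}$. At the end there are $\Omega(M^{\lfloor n/2\rfloor})$ vertices, and $\Omega(M^{\lceil n/2\rceil})$ have been created.*

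*Proof.* (1) A site exceeding $C^\ell$ has coordinates $\ell$ and $\ell+1$ greater than $-M$. It must be a ridge site on the same pair of coordinates. This is impossible, since those two coordinates sum to zero for both sites.

A site exceeding $A^\ell$ or $B^\ell$ must be some $A^j$ or $B^j$ with $j\equiv\ell$. If $j<\ell$, it has a coordinate below $-2r_\ell$. If $j>\ell$, its coordinate $\ell$ is at most $r_{\ell+n}$. For $j=\ell$, we have $A^\ell_\ell<B^\ell_\ell$ and $B^\ell_{\ell-1}<A^\ell_{\ell-1}$. This excludes every case.

Finally, every site has a coordinate below $-M$, so none dominates $w$. A site dominating $h^\ell$ would exceed $C^\ell$.

(2) We use induction on the cuts. By $(\ast)$, the listed points are pairwise incomparable, and the main cut of stage $\ell$ refines only $m^\ell$. Its child $m^{\ell+1}$ dominates $w$.

A child in direction $i\ne\ell$ has coordinate $i$ at most $-r_\ell/2$. It dominates neither $w$ nor a generator of a later stage, and by $(\ast)$ it dominates none of an earlier stage. It therefore survives exactly when $\ell$ is marked and $i=\ell-1$. That child is $q^\ell$, and the only generator it dominates is $h^\ell$.

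By $(\ast)$ and the equality $B^\ell_\ell=h^\ell_\ell$, the trimming cut refines only $q^\ell$. As $q^\ell$ and $h^\ell$ agree outside coordinate $\ell$, only the child $h^\ell$ survives.

(3) By $(\ast)$, the cone of $C^\ell$ contains no $h^j$ with $j<\ell$. The children of $h^\ell$ dominate no generator. This proves the first assertion.

A point $x\in[w,m^{M+1}]$ avoids all main and trimming cones. It lies in the cone of $C^\ell$ exactly when $x_\ell>\ell$ and $x_{\ell+1}>-\ell$.

For each $i\in[k]$, choose $\ell\equiv2i-1$ such that the ridge cuts $\ell$ and $\ell+n$ have both been made, and set
$$(x_{2i-1},x_{2i})=(\ell+n,-\ell).$$
If $n$ is odd, set $x_n=jn$, where $jn$ is the latest ridge cut whose stage is divisible by $n$. The resulting point lies in $[w,m^{M+1}]$ and avoids every ridge cone removed so far. It is supported by $C^{\ell+n}$ in direction $2i-1$ and by $C^\ell$ in direction $2i$. For odd $n$, it is supported by $C^{jn}$ in direction $n$, since $x_1>0>-jn$. Hence it is a vertex.

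At the end this gives at least $(\mu-1)^k$ vertices. For odd $n$, it gives at least $(\mu-j-1)^k$ vertices with $x_n=jn$ just after ridge cut $jn$, for each $j<\mu$. Summing over $j$ gives $\Omega(\mu^{k+1})$ nodes. ∎

### 4.3 Regular objectives

We now place many copies of the gadget side by side, and choose an objective which makes POA follow the required order.

**Theorem 2.** *Let $n\ge3$, $\eta>0$, $N\ge2$ and $1\le t\le N^{n-1-\eta}$, and put $L=\min\{t,\log_2N\}$. There is an instance of resolution $N$, with a $62n(n^2+1)$-regular objective, on which POA with balanced cuts and lexicographic tie-breaking satisfies*
$$|V^{t'}|=\Omega\big(tL^{\lfloor n/2\rfloor-1}\big),\qquad|T^{t'}|=\Omega\big(tL^{\lceil n/2\rceil-1}\big)$$
*for some $t'\le t$. This holds under full and partial refinement, with constants depending on $n$ and $\eta$.*

*Proof.* Fix $M$ as above and an integer $R>n$, both to be chosen later. Put $D=10nr_1$ and $b=RD\mathbf 1$. A *lattice point* will mean a member of $D\mathbb Z^n$.

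*Preliminary cuts.* While the polyblock has a maximal point of sum greater than $n^2D$, select one, $x$, of largest sum, breaking ties lexicographically. Cut it with radius
$$D\lceil S(x)/(nD)\rceil\ge(n+1)D.$$
The sites are distinct lattice points below $b$ with sum in $(-nD,0]$. So there are $O(R^{n-1})$ of these cuts, and no site exceeds another. By the argument of Lemma 1(4), every maximal point created has positive sum.

A lattice point exceeding a site also has positive sum. The $\Omega(R^{n-1})$ lattice points of sum zero below $b$ therefore remain in the polyblock. At the end, each maximal point dominates only $O(1)$ of them, and only $n^2$ sums are possible. Hence there is a set $Y$ of $\Theta(R^{n-1})$ maximal points with a common sum in $[D,n^2D]$.

*The constraints.* For each $v\in Y$, translate a copy of the gadget so that $m^1=v$. Its vertices, sites and generators lie in $v-[0,3r_1]^n$. A lattice point dominating any of them must therefore dominate $v$. This has three consequences:

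- points of different copies are incomparable;
- no preliminary site dominates a point of a copy;
- after the preliminary cuts, $v$ is the only maximal point dominating a point of its copy.

Also, no site of a copy exceeds a preliminary site, since $v$ does not. With Lemma 4(1), this allows us to define $\mathcal G$ by Lemma 3.

Let $\mathcal H$ consist of the points which have sum at least $(n^2+1)D$ or dominate a generator of some copy. No site dominates a generator, and all sites have sum at most $n^2D$, so $\mathcal G\cap\mathcal H=\emptyset$. After the preliminary cuts the vertex set is $Y$, and the copies then evolve independently.

*The objective.* Let $\psi(x)=S(x)+60n\min_ix_i$, and put $f=\max\{f_0,f_1\}$, where
$$f_0(x)=62(n^2+1)\big(S(x)-n^2D\big),\qquad f_1(x)=\max_{h^\ell}\big(\psi(x-h^\ell)+\ell\big).$$
The last maximum runs over all marked stages of all copies. Under an increment $v\ge0$, each term grows by between $\|v\|$ and $62n(n^2+1)\|v\|$. The same is true of $f$, which has the stated regularity.

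We have $\psi\le61S$, and every generator has positive sum, so $f_1(x)\le61S(x)+M$. If $S(x)\ge(n^2+1)D$, it follows that $f(x)=f_0(x)\ge62(n^2+1)D$. If $S(x)\le n^2D$, then $f(x)$ is smaller than this. Thus POA begins with exactly the preliminary cuts. Afterwards, $f_0\le0$ on all vertices.

We claim that $\psi(x-h^\ell)\le-M$ whenever $x\ne h^\ell$ is a copy of some $h^j$ or of $m^{M+1}$. Suppose the two points belong to the same copy, and let $i$ be the earlier of their stages. All coordinates of $x-h^\ell$ are at most $2r_i$. One is at most $-r_i/20$, namely coordinate $i$ if $i=\ell$, and coordinate $i-1$ otherwise. So $\psi(x-h^\ell)\le-nr_i$. If they belong to different copies, then $x-h^\ell$ has sum at most $3nr_1$ and a coordinate at most $3r_1-D$. The claim follows in both cases.

Consequently, in every copy,
$$f(h^\ell)=\ell,\qquad f(m^{M+1})\le0.$$
Moreover $f(q^\ell)\ge r_\ell/2>M$ for marked $\ell$, and $f(m^\ell)\ge f(q^M)>M$ for $\ell\le M$. POA therefore makes all main and trimming cuts next, in an order allowed by Lemma 4(2). It then makes the ridge cuts in decreasing order of stage.

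*Parameters.* The run makes at most $c_nMR^{n-1}$ cuts, for a constant $c_n$. By Lemma 4(3), it leaves $\Omega(R^{n-1}M^{\lfloor n/2\rfloor})$ vertices and creates $\Omega(R^{n-1}M^{\lceil n/2\rceil})$ nodes. It can be realised at any resolution above $O(RM10^M)$.

If $L$ is bounded in terms of $n$ and $\eta$, then so is $t$, and we take $t'=0$. Otherwise choose $M\in[\theta L/2,\theta L]$, for a small constant $\theta=\theta(n,\eta)$. Let $R$ be the largest integer with $c_nMR^{n-1}\le t$. Since $M\le\theta t$, we have $R>n$ and $MR^{n-1}=\Omega(t)$. The resolution required is $O(N^{1-\eta/(n-1)+4\theta}\log N)$, which is at most $N$. ∎

### 4.4 Step-function objectives

Theorem 2 already attains the general bound $t^{\lfloor n/2\rfloor}$ when $t\le\log_2N$. Without regularity, this growth continues for polynomially many cuts, so the hypothesis of Theorem 1 cannot be dropped.

**Proposition 1.** *Let $n\ge4$ and $M\ge2$. There is an instance of resolution $O(M^2)$, with a step-function objective, on which $O(M)$ balanced cuts leave at least $(M-1)^{\lfloor n/2\rfloor}$ vertices.*

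*Proof.* Put $b=0$ and $W=(M+n)^2$. For $j\in[k]$, let
$$\beta_j=10^{k+1-j}W,\qquad u^j=-\sum_{i<j}\beta_ie_{2i-1}.$$
We make $k$ descents in order, followed by $k$ walks.

- *Descent $j$.* List the coordinates other than $2j$ as $i_0,\dots,i_{n-2}$, ending with $2j-1$. Start at $u^j$. For $p=0,\dots,n-2$, cut with radius $\beta_j-p$ and move to the child in direction $i_p$.
- *Walk $j$.* Start where descent $j$ ended. Cut with radii $n+M,n+M-1,\dots,n+1$, moving each time to the child in direction $2j$.

A site of descent $j$ has coordinates $2j-1$ and $2j$ equal to minus its radius, and its other coordinates are no larger. Along the sites of walk $j$, coordinate $2j-1$ strictly increases within $[-\beta_j-W,-\beta_j)$, and coordinate $2j$ strictly decreases within $[-W,0)$. Each other coordinate $i$ of these sites is at most $u^j_i-\beta_j$.

We check that a point $x$ cut in descent or walk $j$ is maximal at that time. It avoids the earlier cones of index $j$ by construction. It avoids those of descent $i<j$ because $x_{2i-1}\le-\beta_i$. During walk $j$, we have $x_{2i}\le-\beta_j+n$ for $i\ne j$, so $x$ also avoids the cones of later descents and of other walks.

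A coordinate lowered since leaving $u^j$ is supported by the last cut which lowered it, because every other coordinate has since fallen by less than that cut's radius. A coordinate $2i-1$ with $i<j$ which has not been lowered is supported by $u^i-\beta_i\mathbf 1$. All remaining coordinates are zero. Hence $x$ is maximal.

A later site cannot exceed an earlier one, since it lies in the polyblock. An earlier site cannot exceed a later one of index $j$: compare coordinate $2j-1$ if both belong to walk $j$, and coordinate $2j$ otherwise. So Lemma 3 applies.

For each $j$, choose two consecutive sites of walk $j$. Take $x_{2j}$ from the first and $x_{2j-1}$ from the second, and put $x_n=0$ if $n$ is odd. By the coordinate bounds above, $x$ avoids all cones and is supported by the chosen sites. This gives $(M-1)^k$ maximal points. No site dominates one of them, since no site has both coordinates $2$ and $4$ at least $-W$.

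Let $x^0,\dots,x^{t-1}$ be the points cut. No site dominates one of these either, since it would then exceed another site. Let $\mathcal H$ be the upward closure of both families, and put
$$f(x)=\max\big(\{t-\tau:x\ge x^\tau\}\cup\{0\}\big).$$
At iteration $\tau$, no vertex dominates an earlier $x^\sigma$. Thus $x^\tau$ is the unique best vertex, and POA makes the prescribed cuts. ∎

## 5 Self-balancing under regular constraints

A regular objective does not control the depth of the tree. On $[0,1]^2$, take $f=S$, $\mathcal G=\{x_2\le1-\delta\}$ and $\mathcal H=\{x_2\ge1\}$. Every balanced cut has radius $2\delta$, and the tree is a path with $\lfloor N/2\rfloor$ edges.

We therefore assume in this section that $\mathcal G=\{g\le0\}$, where both $f$ and $g$ are $\kappa$-regular. The set $\mathcal H$ remains arbitrary. Scale $g$ so that its constant $\alpha$ is $1$, and call $\gamma(x)=g(x+\delta\mathbf 1)$ the *violation* of $x$. By continuity, $\gamma$ vanishes at every site, so
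$$s\ge z^\tau\implies\|s-z^\tau\|\le\gamma(s)\le\kappa\|s-z^\tau\|.\tag{5.1}$$
If cut $\tau$ creates the child $u$ of $s$, then parts (3) and (4) of Lemma 1 give
$$\rho\lambda_\tau\le\gamma(u)\le\gamma(s)\le\kappa^2\lambda_\tau.\tag{5.2}$$
Since $g(a)\le0$, every non-root node has violation between $\rho\delta$ and $\kappa(N+1)\delta$.

### 5.1 Full refinement

Under these assumptions, the violation of a node determines its depth up to constants.

**Theorem 3.** *There are constants $c,C>0$ for which every run has the following properties.*

1. *Every non-root node $s$ satisfies*
$$c\log\frac{\gamma(b)}{\gamma(s)}\le\operatorname{depth}(s)\le C\Big(1+\log\frac{\gamma(b)}{\gamma(s)}\Big)=O(\log N).$$
2. *The site $z^t$ is dominated by $O(\log N)$ nodes of $T^t$, of which $O(1)$ belong to $V^t$.*

*Consequently $|T^t|=O(t)$. In the implementation of [7, Section 5], vertex selection, the range query and the tree update take $O(\log N)$ time in every iteration.*

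*Proof.* (1) By (5.2), each edge multiplies the violation by at least $\rho/\kappa^2$. This gives the lower bound.

Let cut $\tau$ create a node $u$ on the path to $s$. Regularity gives $\|u-s\|\le\gamma(u)-\gamma(s)\le\gamma(u)$. By (2.1), (5.1) and (5.2),
$$\|z^\tau-s\|\le\gamma(u)\le\kappa^2\lambda_\tau,\qquad\gamma(s)/\kappa^2\le\lambda_\tau\le\gamma(b)/\rho.$$
Lemma 1(2) allows $O(1)$ such cuts in each dyadic range of radii, which gives the upper bound.

(2) Let $s\ge z^t$ be a non-root node, and let $z^\sigma$ be one of its supports at the time of its creation. By (2.1), (5.1) and Lemma 1,
$$\rho\lambda_t\le\|z^\sigma-z^t\|\le\gamma(s)\le\kappa^2\lambda_\sigma.$$
If $r\le\gamma(s)<2r$, then every such support has radius at least $r/\kappa^2$ and lies within $2r$ of $z^t$. There are $O(1)$ sites of this kind. Each coordinate of $s$ comes from a support or from $b$, so $O(1)$ nodes dominate $z^t$ in each dyadic range of violations.

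There are $O(\log N)$ ranges in all. If $s\in V^t$, then $\rho\lambda_t\le\gamma(s)\le\kappa^2\lambda_t$, which leaves $O(1)$ ranges.

Each cut therefore refines $O(1)$ vertices. Selection follows one path from the root, and the update follows one path for each refined vertex. The range query enters only nodes dominating $z^t$, and inspects at most $n$ children of each. ∎

### 5.2 Partial refinement

Partial refinement weakens the separation between sites, and its vertices need not have supports. The conclusions above survive at the cost of further logarithms.

**Proposition 2.** *For balanced cuts with partial refinement, Theorem 3(1) still holds, and $O(\log^nN)$ nodes of $T^t$ dominate $z^t$. Hence $|T^t|=O(t\log^nN)$, and the tree operations take polylogarithmic time per iteration.*

*Proof.* Parts (1), (3) and (4) of Lemma 1 remain valid, and so does (5.2). For part (4), note that a child of any vertex other than $x^\tau$ is discarded if $x^\tau$ dominates it.

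After cut $\sigma$, no vertex exceeds $z^\sigma+\delta\mathbf 1$. Thus $\|z^\sigma-z^\tau\|\ge\lambda_\tau-\delta$ for $\sigma<\tau$. The packing bound therefore holds, with $\rho=1/2$, for the *coarse* cuts of radius at least $2\delta$.

Any other cut refines only nodes of violation less than $2\kappa^2\delta$. Every edge lowers a coordinate, and hence the violation, by more than $\delta$. Such a node has at most $2\kappa^2$ further generations of descendants. The proof of Theorem 3(1) now applies with $O(1)$ additional edges.

Suppose that $s\ge z^t$ and that all cuts on the path to $s$ are coarse. If one of them, $\tau$, creates the node $u$ on this path, then $u$ dominates both $z^\tau$ and $z^t$. Hence $\|z^\tau-z^t\|\le\gamma(u)\le\kappa^2\lambda_\tau$. Only $O(\log N)$ coarse cuts satisfy this inequality. Each coordinate of $s$ comes from one of them or from $b$, so there are $O(\log^nN)$ such nodes. Every other node dominating $z^t$ lies at most $2\kappa^2$ generations below one of these. ∎

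## 6 Conclusions

Bounded aspect ratios keep the sites of POA apart, while selection by a regular function keeps each cut local. Together they reduce the growth of the vertex tree from $O(t^{\lceil n/2\rceil})$ to $O(tL^{\lceil n/2\rceil-1})$, and the remaining logarithms are necessary. A regular constraint removes them and gives a worst-case form of the self-balancing observed in [7].

Several questions remain. Our constants grow at least exponentially with $n$, and we do not know whether the constant in the depth bound can be made polynomial. We also do not know whether Theorem 1 holds under partial refinement with arbitrary constraints. Finally, the vectorised algorithm of [7] may cut at vertices which are not best, so Lemma 1(3) need not hold for it. It would be useful to identify batch selection rules which preserve locality.
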